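# THE OPTIMAL NUMBER OF INNER SOLVES FOR SECANT PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez proved that an inexact-Newton method with least-change secant preconditioners eventually stops calling its inner linear solver, provided that the inverse preconditioners happen to stay bounded. We construct a limited-memory secant preconditioner that needs no such proviso, and we determine how many calls it makes. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $I-JM$ at a nonsingular solution, where the Jacobian $J$ and the classical approximate inverse $M$ are Lipschitz at that point. Let $\theta$ be the tolerance of the Euclidean acceptance test. With memory $m$, $\sigma_{m+1}<\theta$, a close starting point and small inner tolerances, the number of calls in the whole run is at most the largest $N$ for which $\prod_{i\le N}\max\{\sigma_i,\sigma_{m+1}\}\ge\theta^N$. If the memory is re-evaluated at an infinite, arbitrarily sparse set of iterations, convergence is superlinear whenever $\sigma_{m+1}=0$. Except in borderline cases, the count and the threshold $\sigma_{m+1}$ are worst-case optimal in large dimension among methods whose trial steps combine preconditioned residuals and earlier steps.

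## 1. Introduction

Consider the nonlinear system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has Jacobian $J(x)$. An inexact-Newton method [4] sets $x_{k+1}=x_k+s_k$, where $s_k$ is an approximate solution of

$$J(x_k)s=-F(x_k) \tag{1.2}$$

computed by an inner iterative solver. For large $n$, this solver is usually the expensive part of the computation.

Martínez [11] proposed trying first the step $s_k^Q=-B_k^{-1}F(x_k)$ given by a preconditioner $B_k$. The inner solver is called only if the relative residual of $s_k^Q$ in (1.2) exceeds a fixed $\theta\in(0,1)$. We refer to such an iteration as a *call*. His main result [11, Theorem 2.3] says that a convergent run converges superlinearly and contains finitely many calls, if the $B_k$ satisfy the Dennis–Moré condition [5] and both $B_k$ and $B_k^{-1}$ are bounded. Theorems 3.3 and 3.4 of [11] apply this to least-change secant updates.

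The result leaves three difficulties, the first two of which are pointed out in [11, §5]. First, boundedness of $B_k^{-1}$ is an assumption about the run. We shall see that, without it, Broyden's update can make a call at every iteration on a linear system of two equations. Second, there is no bound on the number of calls. Third, a low-rank correction of a classical preconditioner gains rank at every iteration, whereas implementations must limit their memory.

Later work treats parts of these questions. Martínez [12] extended the theory to damped steps and preconditioned residuals. Bergamaschi, Bru, Martínez and Putti [2] gave conditions under which Broyden-preconditioned Jacobians stay near the identity. Morales and Nocedal [13] developed limited-memory preconditioners for positive definite systems. Van de Rotten and Verduyn Lunel [17] limited the memory of Broyden's method by a singular value decomposition and analyzed the linear case. For positive definite matrices, Dunagan and Harvey [6] and Vladu [20] charged each failure of a preconditioner to a determinantal potential, keeping all updates. For nonsymmetric problems, Obzherin et al. [15] recently bounded the failed tests within one outer iteration in terms of $n$ or of a squared Frobenius error. Zhou, Mo and Yu [22] allowed singular inverse models for Bellman equations, using up to $n$ learning products per iteration. We know of no earlier result that determines the worst-case number of calls, or that bounds it for nonsymmetric Jacobians with fixed memory.

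Let $M(x)$ be a classical approximation of $J(x)^{-1}$, for instance one given by an incomplete factorization. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of

$$R=I-J(x_*)M(x_*), \tag{1.3}$$

with $\sigma_i=0$ for $i>n$. When $\sigma_{m+1}<\theta$, define

$$N_m=\max\Big\{j\ge0:\ \prod_{i=1}^j\max\{\sigma_i,\sigma_{m+1}\}\ge\theta^j\Big\}. \tag{1.4}$$

We construct a secant correction of $M$ of rank at most $m$. Under Lipschitz conditions at a nonsingular solution $x_*$, it makes at most $N_m$ calls if $x_0$ is close to $x_*$ and the inner tolerances are small. We do not require $M$ to be close to the inverse Jacobian, and we assume nothing about the generated matrices. It follows from (1.4) that

$$N_m\le\frac{\sum_{i=1}^m\log(\sigma_i/\sigma_{m+1})}{\log(\theta/\sigma_{m+1})}\quad\text{if }\sigma_{m+1}>0,\qquad N_m\le\operatorname{rank}R\quad\text{if }\sigma_{m+1}=0. \tag{1.5}$$

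Thus the count does not depend on $n$ and grows at most logarithmically with the initial error. In contrast, a least-change update with bounded inverses can need about $\sigma_1^2/\theta^2$ calls on a problem with $N_1=1$.

In §2 we replace the Dennis–Moré condition by a weaker one that a limited-memory method can meet, and we give the two examples just mentioned. In §3 we define the preconditioner and prove the main results, on its rate of convergence and on the number of calls. In §4 we prove matching lower bounds for methods that combine residuals and earlier steps. Conclusions are drawn in §5.

## 2. Preconditioning with a relaxed Dennis–Moré condition

Throughout, $|\cdot|$ is the Euclidean norm or the spectral norm. The $i$th largest singular value of a matrix $A$ is $\sigma_i(A)$, which is zero for $i>\operatorname{rank}A$. We write $F_k=F(x_k)$, $J_k=J(x_k)$, $J_*=J(x_*)$ and $y_k=F_{k+1}-F_k$.

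The following scheme is Algorithm 2.1 of [11], with the trial step left open.

**Algorithm 2.1.** Let $0<\theta_k<\theta<1$ with $\theta_k\to0$, and let $x_0$ be given. For $k=0,1,2,\dots$, stop if $F_k=0$, and otherwise proceed as follows.

*Step 1.* Compute a trial step $s_k^Q$.

*Step 2.* Set $s_k=s_k^Q$ if

$$|J_ks_k^Q+F_k|\le\theta|F_k|. \tag{2.1}$$

Otherwise iteration $k$ is a call, and the inner solver returns any $s_k$ with

$$|J_ks_k+F_k|\le\theta_k|F_k|. \tag{2.2}$$

*Step 3.* Set $x_{k+1}=x_k+s_k$.

Statements about limits refer to runs that do not stop.

**Assumption 1.** $F$ is $C^1$ on an open convex set $\Omega$ containing $x_*$, $F(x_*)=0$, $J_*$ is nonsingular, and $|J(x)-J_*|\le L|x-x_*|$ on $\Omega$.

The *basic data* are $\theta$, the radius of a ball about $x_*$ contained in $\Omega$, and upper bounds for $L$, $|J_*|$, $|J_*^{-1}|$ and, in §3, $|M(x_*)|$. The letter $c$ denotes positive constants that depend only on the basic data. In particular, they do not depend on $n$. Put $t=(1+\theta)/2$. The first lemma is the standard local analysis of [4].

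**Lemma 2.1.** *Under Assumption 1 there is $\varepsilon_0>0$, depending only on the basic data, with the following property. If $|x_K-x_*|\le\varepsilon_0$, then the later iterates lie in $\Omega$ and, for $k\ge K$,*

$$|J_k^{-1}|\le c,\qquad |x_k-x_*|+|s_k|\le c|F_k|,\qquad |F_{k+1}|\le t|F_k|,\qquad |F_k|\le1, \tag{2.3}$$

$$|y_k-J_*s_k|+|y_k-J_ks_k|\le c|F_k|^2. \tag{2.4}$$

*Proof.* For $x,x'\in\Omega$, Assumption 1 gives

$$|F(x')-F(x)-J_*(x'-x)|\le L|x'-x|\max\{|x-x_*|,|x'-x_*|\}.$$

Hence there is a ball about $x_*$ on which $|J(x)^{-1}|\le c$ and $c^{-1}|x-x_*|\le|F(x)|\le c|x-x_*|$. Let $x_k$ lie in this ball. Both branches of Step 2 give $|J_ks_k+F_k|\le\theta|F_k|$, so $|s_k|\le c|F_k|$. If $|F_k|$ is below a suitable constant, then $x_{k+1}$ also lies in the ball, (2.4) holds, and $|F_{k+1}|\le\theta|F_k|+c|F_k|^2\le t|F_k|$. The result follows by induction. □

**Theorem 2.1.** *Let Assumption 1 hold and let the iterates of Algorithm 2.1 converge to $x_*$. Suppose that a bounded sequence of matrices $G_k$ satisfies*

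$$|J_ks_k^Q+F_k|\le|G_kF_k|+o(|F_k|), \tag{2.5}$$

$$\delta:=\limsup_{k\to\infty}\frac{|G_ky_k|}{|y_k|}<\theta. \tag{2.6}$$

*Then $s_k=s_k^Q$ for all large $k$. Moreover, $\rho=\limsup|F_{k+1}|/|F_k|$ and $\Delta=\limsup|G_{k+1}-G_k|$ satisfy*

$$\rho\le\theta,\qquad \rho(1-\rho)\le\delta(1+\rho)+\Delta\rho. \tag{2.7}$$

*Proof.* Suppose that there are infinitely many calls. Along them, (2.2) and (2.4) give $y_k=-F_k+o(|F_k|)$. Therefore

$$\theta|F_k|<|J_ks_k^Q+F_k|\le|G_ky_k|+o(|F_k|)\le(\delta+o(1))|F_k|,$$

which contradicts (2.6).

Let $\gamma=\limsup|G_kF_k|/|F_k|$, which is finite. Since $s_k=s_k^Q$ eventually, (2.1), (2.4) and (2.5) give $\rho\le\min\{\gamma,\theta\}$. From

$$G_kF_k=-G_ky_k+(G_k-G_{k+1})F_{k+1}+G_{k+1}F_{k+1}$$

we obtain $\gamma\le\delta(1+\rho)+\Delta\rho+\gamma\rho$. This implies (2.7). □

*Remark.* The proof is valid in any norm, and the theorem contains the acceptance statement of [11, Theorem 2.3]. Indeed, suppose that $s_k^Q=-B_k^{-1}F_k$, that $B_k^{-1}$ is bounded, and that $(B_k-J_*)s_k=o(|s_k|)$. Then $G_k=I-J_*B_k^{-1}$ satisfies (2.5), and

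$$G_ky_k=(y_k-J_*s_k)+J_*B_k^{-1}(B_ks_k-y_k)=o(|y_k|).$$

So $\delta=0$, and no bound on $B_k$ is needed.

We now show what can go wrong with Broyden's two updates [3], which are least-change updates. Let $F(x)=Jx$ and let unit vectors $\hat y_k$ be given. Define $x_k$ by $F_k=-\sum_{j\ge k}\varepsilon_j\hat y_j$, so that $y_k=\varepsilon_k\hat y_k$. If the $\varepsilon_k>0$ decrease fast enough, then (2.2) holds and $F_k/|F_k|$ is as close to $-\hat y_k$ as we wish. The Broyden matrices depend only on the directions $\hat y_k$. Consequently, as long as $|(I-JB_k^{-1})\hat y_k|>\theta$, this is a run of Algorithm 2.1 made up of calls. It can start arbitrarily close to the solution, and the $\theta_k$ are arbitrary.

**Example 2.1** (infinitely many calls). Let $n=2$, $J=I$ and $\varphi_k=\pi/2^{k+2}$. Put

$$\hat y_k=\binom{\cos\varphi_k}{\sin\varphi_k},\qquad u=\binom{0}{-1},\qquad v_k=\frac{2\varphi_k}{\sin2\varphi_k}\binom{-\sin2\varphi_k}{\cos2\varphi_k}.$$

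Then $v_{k+1}=(I-\hat y_k\hat y_k^T)v_k$, so Broyden's first update generates $B_k=I+uv_k^T$. We have

$$0<\det B_k=1-2\varphi_k\cot2\varphi_k\le1-\cos2\varphi_k=2\sin^2\varphi_k$$

and $|v_k^T\hat y_k|=\varphi_k/\cos\varphi_k$. Hence

$$|(I-B_k^{-1})\hat y_k|=\frac{|v_k^T\hat y_k|}{\det B_k}\ge\frac{\varphi_k}{\sin\varphi_k\sin2\varphi_k}>1.$$

Every iteration is a call, although the $B_k$ are bounded and nonsingular and satisfy the secant equation and the Dennis–Moré condition. Thus the bound on $B_k^{-1}$ cannot be deleted from Theorems 2.3, 3.3 or 3.4 of [11].

**Example 2.2** (quadratically many calls). Let $n=3$ and $J=I-\sigma e_3e_1^T$, where the $e_i$ are the coordinate vectors. Apply Broyden's second update with $B_0=I$. Then $I-JB_k^{-1}=e_3v_k^T$, where $v_0=\sigma e_1$ and $v_{k+1}=(I-\hat y_k\hat y_k^T)v_k$.

Let $1\le N<\sigma^2/\theta^2$ and $g=\sigma/\sqrt N>\theta$. For $k<N$ choose $\hat y_k\perp e_3$ with $v_k^T\hat y_k=g$. This is possible because $|v_k|^2=(N-k)g^2$ and $v_k\perp e_3$. The first $N$ iterations are then calls, while $|B_k|$ and $|B_k^{-1}|$ are at most $(1+\sigma)^2$.

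In both examples $I-JB_0^{-1}$ has rank one.

## 3. Limited-memory secant preconditioners

**Assumption 2.** The function $M:\Omega\to\mathbb R^{n\times n}$ satisfies $|M(x)-M(x_*)|\le L|x-x_*|$ on $\Omega$.

We write $M_k=M(x_k)$ and

$$p_k=M_kF_k,\qquad r_k=F_k-J_kp_k. \tag{3.1}$$

Thus $-p_k$ is the step of the classical preconditioner and $r_k$ is its residual. The memory is a matrix $X=(S;Y;W;Z)$ made of four blocks of $n$ rows placed one above another. It will satisfy $Y\approx J_*S$ and $Z\approx RY\approx J_*W$. A subscript or accent on $X$ is inherited by its blocks.

**Algorithm 3.1.** Let $x_0$, $\theta$ and $\theta_k$ be as in Algorithm 2.1. Choose a set $\mathcal K$ of nonnegative integers with $0\in\mathcal K$. Choose memory limits $0\le m_0\le m_1\le\cdots\le n$, which may be selected during the run. Let $X_0$ have no columns. For $k=0,1,2,\dots$, stop if $F_k=0$, and otherwise proceed as follows.

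*Step 1 (trial).* Let $\kappa(k)$ be the largest element of $\mathcal K$ not exceeding $k$, and let $\mu_k=|F_{\kappa(k)}|^{1/4}$. Set

$$a_k=\arg\min_a\big\{|r_k-Z_ka|^2+\mu_k^2|a|^2\big\},\qquad s_k^Q=-p_k-W_ka_k. \tag{3.2}$$

*Step 2.* Obtain $s_k$ and $x_{k+1}$ from Steps 2 and 3 of Algorithm 2.1.

*Step 3 (append).* Put $w_k=s_k-(p_{k+1}-p_k)$, $z_k=r_{k+1}-r_k$ and $\xi_k=(s_k;y_k;w_k;z_k)$. Set

$$h_k=Y_k^Ty_k,\qquad d_k=\big(|y_k|^2-|h_k|^2+|F_k|^3\big)^{1/2},\qquad \widetilde X_k=\Big[X_k,\ \frac{\xi_k-X_kh_k}{d_k}\Big]. \tag{3.3}$$

*Step 4 (discard).* If $\widetilde X_k$ has at most $m_{k+1}$ columns, set $\widehat X_k=\widetilde X_k$. Otherwise let the unit vector $q_k$ minimize $|\widetilde Z_kq|$, complete it to an orthogonal matrix $[Q_k,q_k]$, and set $\widehat X_k=\widetilde X_kQ_k$.

*Step 5 (refresh).* If $k+1\notin\mathcal K$, set $X_{k+1}=\widehat X_k$. Otherwise let the columns of $Y_{k+1}$ form an orthogonal basis of $\operatorname{range}(J_{k+1}\widehat S_k)$, each of length $(1+|F_{k+1}|)^{-1/2}$. Choose $S_{k+1}$ with columns in $\operatorname{range}\widehat S_k$ such that $J_{k+1}S_{k+1}=Y_{k+1}$, and set

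$$W_{k+1}=S_{k+1}-M_{k+1}Y_{k+1},\qquad Z_{k+1}=J_{k+1}W_{k+1}. \tag{3.4}$$

*Remarks.* The matrix $X_k$ has at most $m_k$ columns, and $s_k^Q=-H_kF_k$ with

$$H_k=M_k+W_k(Z_k^TZ_k+\mu_k^2I)^{-1}Z_k^T(I-J_kM_k).$$

This is a correction of $M_k$ of rank at most $m_k$. It may be singular, and the inner solver is free to use $H_k$ or $M_k$. If $F$ is linear, $M$ is constant and $Z_k$ has full column rank, then setting $\mu_k=0$ gives the secant equations $H_kY_k=S_k$.

With memory $m$, an iteration without a call or a refresh costs one evaluation of $F$, one application of $M$ and two Jacobian-vector products. The remaining work is $O(nm+n+m^3)$ if $Z_k^TZ_k$ is updated and Step 4 uses a Householder reflection. A refresh costs at most $2m$ further products, $m$ applications of $M$ and $O(nm^2)$ operations. The set $\mathcal K$ can be as sparse as we like. Products with $J^T$ are never used.

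Each step has precedents. Step 1 is a residual minimization of the kind used in Anderson acceleration and nonlinear GMRES [1, 21], with Tikhonov regularization as in [18]. Step 3 is a regularized form of the projected updates of Gay and Schnabel [8]. Its term $|F_k|^3$ amounts to giving each secant pair an extra coordinate of its own, a device known from the perceptron [7]. Truncation by singular values appears in [17, 19], and re-evaluation of a stored subspace is standard in Krylov recycling [16]. What we add is this combination and its analysis.

In the next three lemmas we suppose that Assumptions 1 and 2 hold and that

$$K\in\mathcal K,\qquad |x_K-x_*|\le\varepsilon_0,\qquad k\ge K. \tag{3.5}$$

By (2.3),

$$|F_k|\le\mu_k^4\le\mu_K^4\le1,\qquad \sum_{k\ge K,\ k+1\in\mathcal K}\mu_k^2\le c\mu_K^2. \tag{3.6}$$

The sum is bounded because each element of $\mathcal K$ occurs in it at most once as $\kappa(k)$. Define the linear map

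$$\mathcal D(s;y;w;z)=(y-J_*s;\ z-Ry;\ z-J_*w).$$

The first lemma shows that errors in the secant data are not amplified, however nearly dependent the steps may be.

**Lemma 3.1.** *Each of the matrices $X=X_k,\widetilde X_k,\widehat X_k$ satisfies*

$$|Y|\le1,\qquad |\mathcal DX|\le c\mu_k^2,\qquad |X|\le c,\qquad \sigma_i(Z)\le\sigma_i+c\mu_k^2\quad(i\ge1). \tag{3.7}$$

*The inequalities $|Y|\le1$ and $d_k>0$ hold at every iteration, without (3.5).*

*Proof.* Put $\psi_X(a)=|a|^2-|Ya|^2$. If $\psi_{X_k}\ge0$, then $|h_k|\le|y_k|$ and $d_k>0$. Every coefficient vector for $\widetilde X_k$ can then be written as $\tilde a=(a+bh_k;\,bd_k)$ with $b\in\mathbb R$. Expanding and using (3.3), we find

$$\widetilde X_k\tilde a=X_ka+b\xi_k,\qquad \psi_{\widetilde X_k}(\tilde a)=\psi_{X_k}(a)+b^2|F_k|^3. \tag{3.8}$$

A discard gives $\psi_{\widehat X_k}(a)=\psi_{\widetilde X_k}(Q_ka)$. For $j\in\mathcal K$ we have

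$$\psi_{X_j}(a)=\frac{|F_j|}{1+|F_j|}\,|a|^2. \tag{3.9}$$

By induction, $\psi_X\ge0$ throughout. This proves the last assertion.

Say that $X$ has *level* $\nu$ if $|\mathcal DXa|^2\le\nu\,\psi_X(a)$ for all $a$. Let $j=\kappa(k)\ge K$. By Step 5 and (2.3), $|S_j|\le c$, $|W_j|\le c$ and $Z_j=(I-J_jM_j)Y_j$. The two Lipschitz conditions give $|\mathcal DX_j|\le c|F_j|$. By (3.9), $X_j$ has level $c|F_j|$.

For $i\ge K$ we have $|p_i-M(x_*)F_i|+|r_i-RF_i|\le c|F_i|^2$. Together with (2.4), this shows that $z_i$ and $J_*w_i$ both lie within $c|F_i|^2$ of $Ry_i$, and that

$$|\mathcal D\xi_i|\le c|F_i|^2. \tag{3.10}$$

If $X_i$ has level $\nu$, then (3.8) and the Cauchy–Schwarz inequality give

$$|\mathcal D\widetilde X_i\tilde a|^2\le\Big(\sqrt{\nu\,\psi_{X_i}(a)}+c|b||F_i|^2\Big)^2\le(\nu+c^2|F_i|)\,\psi_{\widetilde X_i}(\tilde a).$$

A discard preserves the level. Hence the three matrices have level $c\sum_{i\ge j}|F_i|\le c\mu_k^4$. Since $\psi_X(a)\le|a|^2$, we obtain $|\mathcal DX|\le c\mu_k^2$. The other two bounds follow from this one, from $|Y|\le1$ and from $\sigma_i(RY)\le\sigma_i$. □

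**Lemma 3.2.** *For every coefficient vector $a$,*

$$|J_ks_k^Q+F_k|\le|RF_k-Z_ka|+\mu_k|a|+c\mu_k|F_k|. \tag{3.11}$$

*Proof.* We have

$$J_ks_k^Q+F_k=(r_k-Z_ka_k)+(Z_k-J_kW_k)a_k.$$

Comparison with $a=0$ in (3.2) gives $|a_k|\le c|F_k|/\mu_k$. By (3.6) and (3.7), $|Z_k-J_kW_k|\le c\mu_k^2$. So the second term has norm at most $c\mu_k|F_k|$. By the minimality of $a_k$, the first has norm at most $|r_k-Z_ka|+\mu_k|a|$. Finally, $|r_k-RF_k|\le c|F_k|^2\le c\mu_k|F_k|$. □

**Lemma 3.3.** *If $k+1\in\mathcal K$, there are an orthogonal projector $P$ and a symmetric matrix $\Pi$ with $0\preceq\Pi\preceq P$ such that the four matrices*

$$\widehat Z_k\widehat Y_k^T-R\Pi,\quad \widehat Z_k\widehat Z_k^T-R\Pi R^T,\quad Z_{k+1}Y_{k+1}^T-RP,\quad Z_{k+1}Z_{k+1}^T-RPR^T$$

*have norm at most $c\mu_k^2$. In particular,*

$$\sigma_i(Z_{k+1})^2\ge\sigma_i(\widehat Z_k)^2-c\mu_k^2\qquad(i\ge1). \tag{3.12}$$

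*Proof.* Let $P$ project onto $\operatorname{range}(J_{k+1}\widehat S_k)$, and put $\Pi=P\widehat Y_k\widehat Y_k^TP$. Since $|\widehat Y_k|\le1$, we have $0\preceq\Pi\preceq P$. By (3.7), $|\widehat Y_k-J_{k+1}\widehat S_k|\le c\mu_k^2$. Hence

$$|\widehat Y_k-P\widehat Y_k|\le c\mu_k^2,\qquad |\widehat Z_k-RP\widehat Y_k|\le c\mu_k^2,$$

and the first two estimates follow. The other two follow from $Y_{k+1}Y_{k+1}^T=P/(1+|F_{k+1}|)$ and $Z_{k+1}=(I-J_{k+1}M_{k+1})Y_{k+1}$. Since $R\Pi R^T\preceq RPR^T$, Weyl's eigenvalue inequality gives (3.12). □

The next two theorems are the main results. The first recovers the conclusions of [11, Theorem 3.4] when the memory reaches $\operatorname{rank}R$, with no hypothesis on the generated matrices. It also describes what happens with less memory.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, let $\mathcal K$ be infinite, and let the iterates of Algorithm 3.1 converge to $x_*$, as they do if $|x_0-x_*|\le\varepsilon_0$. Put $m=\lim m_k$ and suppose that $\sigma_{m+1}<\theta$. Then $s_k=s_k^Q$ for all large $k$, and*

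$$\limsup_{k\to\infty}\frac{|F_{k+1}|}{|F_k|}\le\min\Big\{\theta,\ \sigma_{m+1}+\frac{16\,\sigma_{m+1}^2}{(1-\theta)^2}\Big\}. \tag{3.13}$$

*If $\operatorname{rank}R\le m$, then $x_k$ converges Q-superlinearly.*

*Proof.* Write $\sigma=\sigma_{m+1}$, and choose $K$ as in (3.5) with $m_K=m$. We apply Theorem 2.1 to the bounded sequence

$$G_k=R-Z_kY_k^T.$$

Since $\mathcal K$ is infinite, $\mu_k\to0$. Lemma 3.2 with $a=Y_k^TF_k$ therefore gives (2.5).

Let $\tilde y_k$ and $\tilde z_k$ be the last columns of $\widetilde Y_k$ and $\widetilde Z_k$, and put $\alpha_k=|\tilde z_k|$. Put $\beta_k=|\widetilde Z_kq_k|=\sigma_{m+1}(\widetilde Z_k)$ if there is a discard, and $\beta_k=0$ otherwise. The choice of $q_k$ and (3.7) give

$$\beta_k\le\alpha_k,\qquad \beta_k\le\sigma+c\mu_k^2. \tag{3.14}$$

If $k+1\in\mathcal K$, put $\omega_k=\operatorname{tr}\big(R(P-\Pi)R^T\big)$, with $P$ and $\Pi$ from Lemma 3.3. Since $(P-\Pi)^2\preceq P-\Pi$, we have $\omega_k\ge|R(P-\Pi)|^2$. For other $k$ put $\omega_k=0$. In the Frobenius norm,

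$$\|Z_{k+1}\|_F^2-\|Z_k\|_F^2=(\alpha_k^2-\beta_k^2)+\omega_k+\zeta_k,$$

where $|\zeta_k|\le cn\mu_k^2$ if $k+1\in\mathcal K$, and $\zeta_k=0$ otherwise. By (3.6) the $\zeta_k$ are summable, and by (3.7) the $Z_k$ are bounded. Hence the nonnegative quantities $\alpha_k^2-\beta_k^2$ and $\omega_k$ are summable. By (3.14),

$$\limsup\alpha_k\le\sigma,\qquad \omega_k\to0. \tag{3.15}$$

By (3.3), $G_ky_k=d_k\tilde z_k+(Ry_k-z_k)$. Also $d_k\le|y_k|+|F_k|^{3/2}$ and $|y_k|\ge(1-t)|F_k|$. So (3.10) and (3.15) give (2.6) with $\delta\le\sigma$.

Next,

$$\widehat Z_k\widehat Y_k^T=Z_kY_k^T+\tilde z_k\tilde y_k^T-(\widetilde Z_kq_k)(\widetilde Y_kq_k)^T,$$

where the last term is absent if there is no discard. By Lemma 3.3 and $|\widetilde Y_k|\le1$,

$$|G_{k+1}-G_k|\le\alpha_k+\beta_k+\sqrt{\omega_k}+c\mu_k^2.$$

Hence $\Delta\le2\sigma$.

Theorem 2.1 now shows that $s_k=s_k^Q$ eventually, that $\rho\le\theta$, and that $\rho(1-\rho)\le\sigma(1+3\rho)$. Thus $\rho\le4\sigma/(1-\theta)$ and $\rho\le\sigma+4\sigma\rho/(1-\rho)$. These two bounds give (3.13). If $\operatorname{rank}R\le m$, then $\rho=0$. Convergence is then Q-superlinear because $|F_k|$ and $|x_k-x_*|$ are comparable. □

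We now count the calls. Products of singular values are familiar from the analysis of GMRES for a single linear system [14], and determinants served as potentials in [6, 20]. Here the singular values are cut off from below, so that a discard at a call costs nothing.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, let $0\le m\le n$ satisfy $\sigma_{m+1}<\theta$, and let $N=N_m$ be given by (1.4). Suppose that at each call of Algorithm 3.1 either $m_{k+1}\ge m$ or $m_{k+1}>m_k$. This holds, for example, if $m_k\equiv m$.*

*There is $\varepsilon>0$, depending only on the basic data and on the numbers $\bar\sigma_i=\max\{\sigma_i,\sigma_{m+1}\}$, $1\le i\le N+1$, with the following property. If $K\in\mathcal K$ and $|x_K-x_*|\le\varepsilon$, then at most $N$ of the iterations $k\ge K$ with $\theta_k\le\varepsilon$ are calls.*

*In particular, if $|x_0-x_*|\le\varepsilon$ and $\theta_k\le\varepsilon$ for all $k$, the whole run contains at most $N_m$ calls.*

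*Proof.* By (1.4), $\bar\sigma_1\cdots\bar\sigma_{N+1}<\theta^{N+1}$. Fix $\eta\in(0,\theta)$ such that

$$\prod_{i=1}^{N+1}(\bar\sigma_i+\eta)<(1-\eta)(\theta-\eta)^{N+1}. \tag{3.16}$$

Put $\tau=\bar\sigma_{N+1}+\eta$, so that $0<\tau<\theta-\eta$, and define

$$\Psi(Z)=\prod_{i=1}^{N+1}\max\{\sigma_i(Z),\tau\}.$$

Take $\varepsilon\le\varepsilon_0$. Then $\mu_k\le c\varepsilon^{1/4}$ for $k\ge K$. If $\varepsilon$ is small enough, (3.7) shows that each of $Z=Z_k,\widetilde Z_k,\widehat Z_k$ satisfies

$$\sigma_i(Z)\le\sigma_i+\eta\quad(i\ge1),\qquad \tau^{N+1}\le\Psi(Z)\le\prod_{i=1}^{N+1}(\bar\sigma_i+\eta). \tag{3.17}$$

We follow the changes of $\Psi$ along the run.

(i) *Steps 3 and 4 together never decrease $\Psi$.* Appending a column decreases no singular value. A discard occurs only if $Z_k$ has $m_{k+1}$ columns, and it keeps the $m_{k+1}$ largest singular values of $\widetilde Z_k$. Hence $\sigma_i(\widehat Z_k)\ge\sigma_i(Z_k)$ for all $i$.

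(ii) *At a call with $\theta_k\le\varepsilon$,*

$$\Psi(\widehat Z_k)\ge\frac{\theta-\eta}{\tau}\,\Psi(Z_k). \tag{3.18}$$

Let $\ell$ be the number of singular values of $Z_k$ that exceed $\tau$. By (3.17), $\ell\le N$. Let the columns of $V$ be corresponding orthonormal right singular vectors. Let $\tilde z_k$ be the last column of $\widetilde Z_k$, let $Z_kVb$ be its orthogonal projection on $\operatorname{range}(Z_kV)$, and put $D=|\tilde z_k-Z_kVb|$. By (3.7), $D\le c$ and $|b|\le c/\tau$.

By (2.2) and (2.4), $|F_{k+1}|\le(\theta_k+c|F_k|)|F_k|$. Using (3.3), (3.6) and (3.10), we obtain

$$|RF_k+z_k|\le c(\theta_k+\mu_k)|F_k|,\qquad d_k\le(1+\theta_k+c\mu_k)|F_k|.$$

Take $a=-h_k-d_kVb$, for which $|a|\le c|F_k|/\tau$. Since $z_k=Z_kh_k+d_k\tilde z_k$,

$$RF_k-Z_ka=(RF_k+z_k)-d_k(\tilde z_k-Z_kVb).$$

The test (2.1) has failed, so Lemma 3.2 gives

$$\theta<D+c(\theta_k+\mu_k/\tau).$$

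For small $\varepsilon$ we conclude that $D\ge\theta-\eta$.

The product of the $\ell+1$ singular values of $[Z_kV,\tilde z_k]$ is the volume spanned by its columns, namely $D\,\sigma_1(Z_k)\cdots\sigma_\ell(Z_k)$. This matrix is $\widetilde Z_k$ times a matrix with orthonormal columns, so its singular values do not exceed those of $\widetilde Z_k$. Therefore

$$\Psi(\widetilde Z_k)\ge\tau^{N-\ell}\prod_{i=1}^{\ell+1}\sigma_i(\widetilde Z_k)\ge(\theta-\eta)\,\tau^{N-\ell}\prod_{i=1}^{\ell}\sigma_i(Z_k)=\frac{\theta-\eta}{\tau}\,\Psi(Z_k).$$

If a discard follows, then $m_{k+1}=m_k$, and so $m_{k+1}\ge m$ by hypothesis. By (3.17), the discarded singular value is at most $\sigma_{m+1}+\eta\le\tau$. Thus $\Psi(\widehat Z_k)=\Psi(\widetilde Z_k)$, and (3.18) is proved.

(iii) *All refreshes together lose at most a factor $1-\eta$.* If $k+1\in\mathcal K$, then (3.12) gives

$$\Psi(Z_{k+1})\ge\big(1-c(N+1)\mu_k^2/\tau^2\big)\Psi(\widehat Z_k).$$

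For small $\varepsilon$ these factors are positive, and by (3.6) their product is at least $1-c(N+1)\mu_K^2/\tau^2\ge1-\eta$.

Suppose now that $N+1$ calls with $k\ge K$ and $\theta_k\le\varepsilon$ occur. At the last of them, (i)–(iii) and $\Psi(Z_K)\ge\tau^{N+1}$ give

$$\Psi(\widehat Z_k)\ge(1-\eta)(\theta-\eta)^{N+1}.$$

This contradicts (3.16) and (3.17). □

The memory can be chosen without knowing anything about $R$.

**Corollary 3.1.** *Let Assumptions 1 and 2 hold. Start with $m_0=0$ and raise the memory limit by one, up to $n$, at each call. If $|x_0-x_*|$ and all the $\theta_k$ are small enough, then the number of calls and the number of columns of every $X_k$ are at most*

$$N_n=\max\{j\ge0:\ \sigma_1\cdots\sigma_j\ge\theta^j\}.$$

*If $\mathcal K$ is infinite and the limit is also raised by one, up to $n$, at each refresh, then the number of calls is still at most $N_n$ and convergence is Q-superlinear.*

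*Proof.* Theorem 3.2 applies to both rules with $m=n$. Under the first rule, $m_k$ does not exceed the number of calls. Under the second, $m_k$ reaches $n$ and Theorem 3.1 applies. □

For the problems of Examples 2.1 and 2.2, take $M=B_0^{-1}$, $m_k\equiv1$ and $\mathcal K$ infinite. From a close starting point and with small tolerances, Algorithm 3.1 makes at most one call and converges superlinearly.

## 4. Lower bounds

In this section $M\equiv I$, and the inner solver returns the exact Newton step, which satisfies (2.2) for every tolerance. We consider trial steps with

$$s_k^Q\in\operatorname{span}\{F_0,\dots,F_k,\ s_0,\dots,s_{k-1}\}. \tag{4.1}$$

This holds for both Broyden updates and for BFGS, DFP and SR1 when they start from the identity. It also holds for Anderson acceleration, and it is unaffected by damping.

We say that a deterministic method has *memory $m$* if, from the data $x_j,F_j,J_j$ with $j\le k$, it selects $s_k^Q$ and a subspace $\mathcal S_k$ of dimension at most $m$ such that

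$$\mathcal S_0=\{0\},\qquad \mathcal S_{k+1}\subset\mathcal S_k+\operatorname{span}\{s_k,F_0,\dots,F_{k+1}\},\qquad s_k^Q\in\mathcal S_k+\operatorname{span}\{F_0,\dots,F_k\}. \tag{4.2}$$

We need (4.1) and (4.2) only while all previous steps are Newton steps and all the $J_j$ are equal. In that situation Algorithm 3.1 satisfies (4.1). Indeed, $W_k=S_k-Y_k$, the columns of $S_k$ are combinations of earlier steps, and the columns of $Y_k$ are combinations of $F_0,\dots,F_k$. The last property survives a refresh because $J_js_j=-F_j$. If $m_k\le m$, the algorithm also satisfies (4.2), with $\mathcal S_k=\operatorname{range}S_k$.

A standard construction with cutoff functions shows that the residuals of Newton's method can have arbitrary directions.

**Lemma 4.1.** *Let $J$ be nonsingular, let $\varepsilon>0$ be small enough in terms of $J$, and put $\varepsilon_k=\varepsilon^{3^k}$. Given $x_0$ and unit vectors $f_k$, define $x_{k+1}=x_k-\varepsilon_kJ^{-1}f_k$. Then $x_k$ tends to a point $x_*$, and there is $F\in C^2(\mathbb R^n,\mathbb R^n)$ with*

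$$F(x_*)=0,\qquad F(x_k)=\varepsilon_kf_k,\qquad F'(x_k)=F'(x_*)=J.$$

*Moreover, $|x_0-x_*|$ and the Lipschitz constant of $F'$ are $O(\varepsilon)$, uniformly in the $f_k$.*

*Proof.* The steps are summable, so $x_*$ exists. Put $b_k=\sum_{j>k}\varepsilon_jf_j=O(\varepsilon_k^3)$. Then $J(x_k-x_*)=\varepsilon_kf_k+b_k$. For small $\varepsilon$, the distance $\delta_k=|x_k-x_*|$ is therefore comparable to $\varepsilon_k$, and $\delta_{k+1}\le\delta_k/4$. The closed balls with centers $x_k$ and radii $\delta_k/2$ are disjoint and do not contain $x_*$.

Let $\chi$ be smooth, equal to $1$ near the origin, and supported in the unit ball. Define

$$F(x)=J(x-x_*)-\sum_{k\ge0}\chi\big(2(x-x_k)/\delta_k\big)\,b_k.$$

The $k$th term has $C^2$ norm $O(\varepsilon_k)$, so the series converges in $C^2$ and its sum has norm $O(\varepsilon)$. The stated values follow by evaluating and differentiating term by term. □

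**Theorem 4.1.** *Let $\lambda_1\ge\cdots\ge\lambda_N>0$ satisfy $\lambda_1\cdots\lambda_N>\theta^N$, and let $n\ge2N$. There is a nonsingular $J$ such that $R=I-J$ has rank $N$, $\sigma_i(R)\le\lambda_i$ for $i\le N$, and the following holds. There are problems satisfying Assumption 1 with $\Omega=\mathbb R^n$, $J_*=J$, and $L$ and $|x_0-x_*|$ arbitrarily small, on which the first $N$ iterations are calls for every choice of trial steps satisfying (4.1).*

*Proof.* Choose $g\in(\theta,1)$ with $g^N\le\lambda_1\cdots\lambda_N$. Multiply the $\lambda_i$ by a common factor, at most one, so that their geometric mean becomes $g$. The geometric mean decomposition [9] states that any $N$ positive numbers are the singular values of a real upper triangular matrix whose diagonal entries all equal their geometric mean (see also [10]). Let $T$ be such a matrix for the scaled numbers, with rows and columns indexed by $0,\dots,N-1$.

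Let $V,U\in\mathbb R^{n\times N}$ be such that $[V,U]$ has orthonormal columns. Put

$$E=gV+\sqrt{1-g^2}\,U,\qquad R=ETV^T,\qquad J=I-R. \tag{4.3}$$

The columns of $E$ are orthonormal, so the nonzero singular values of $R$ are those of $T$. Since $V^TE=gI$,

$$\det J=\det(I-gT)=(1-g^2)^N\ne0.$$

Let $v_k$ and $e_k$ denote the columns of $V$ and $E$. Apply Lemma 4.1 with $f_k=v_k$ for $k<N$ and any unit vectors afterwards. Suppose that $k<N$ and that the earlier iterations were calls. Then $Js_j=-\varepsilon_jv_j$ for $j<k$, so (4.1) gives

$$Js_k^Q\in\operatorname{span}\{Jv_0,\dots,Jv_k,\ v_0,\dots,v_{k-1}\}.$$

We have $E^TV=gI$, and $E^TJV=gI-T$ is strictly upper triangular. Hence $e_k$ is orthogonal to this span, and

$$|Js_k^Q+F_k|\ge e_k^TF_k=g|F_k|>\theta|F_k|.$$

So iteration $k$ is a call as well. □

**Corollary 4.1.** *Fix numbers $\sigma_1\ge\cdots\ge\sigma_{m+1}\ge0$ with $\sigma_{m+1}<\theta$. Suppose that the inequality in (1.4) is strict for $j=N_m$, and that $n\ge\max\{m,2N_m\}$. Consider the problems satisfying Assumption 1 with $\sigma_i(R)\le\sigma_i$ for $i\le m+1$. On each of them, Algorithm 3.1 with $m_k\equiv m$ and exact inner solves makes at most $N_m$ calls from all sufficiently close starting points. No method satisfying (4.1) has this property with $N_m-1$ in place of $N_m$, whatever its memory, if the required closeness is to depend only on $J_*$ and the basic data.*

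*Proof.* The number (1.4) is nondecreasing in each $\sigma_i$, so Theorem 3.2 gives the upper bound, with a closeness requirement of the stated kind. For the lower bound, apply Theorem 4.1 with $N=N_m$ and $\lambda_i=\max\{\sigma_i,\sigma_{m+1}\}$ for $i\le m+1$, $\lambda_i=\sigma_{m+1}$ for $i>m+1$. □

Finally, the hypothesis $\sigma_{m+1}<\theta$ cannot be relaxed to $\sigma_{m+1}\le g$ for any $g>\theta$.

**Theorem 4.2.** *Let $\theta<g<1$ and $n\ge2m+4$. For every deterministic method of memory $m$ there are problems satisfying Assumption 1, with $\sigma_1(R)=\sigma_{m+1}(R)=g$ and with $L$ and $|x_0-x_*|$ arbitrarily small, on which the run is infinite and every iteration is a call.*

*Proof.* Use (4.3) with $N=m+2$ and $T=gI$. Then

$$J^TE=E-gV=\sqrt{1-g^2}\,U.$$

We supply the method with the data $J_k=J$ and $F_k=\varepsilon_kVa_k$, along the steps $s_k=-J^{-1}F_k$. The unit vectors $a_k\in\mathbb R^{m+2}$ are chosen recursively, with $a_0$ arbitrary. Once the method has selected $\mathcal S_k$, we choose $a_{k+1}$ so that $Ua_{k+1}$ is orthogonal to $\mathcal S_k+\operatorname{span}\{s_k\}$. This is possible because that space has dimension at most $m+1$. By Lemma 4.1, all these data come from a single function $F$.

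Every $F_j$ is orthogonal to $\operatorname{range}U$. Hence (4.2) gives $(Ua_k)^Ts_k^Q=0$ for all $k$, and

$$|Js_k^Q+F_k|\ge(Ea_k)^T(Js_k^Q+F_k)=g\varepsilon_k>\theta|F_k|.$$

Thus every trial step is rejected, and the method follows the prescribed Newton iterates. □

## 5. Conclusions

Near a nonsingular solution, the number of inner solves that a secant preconditioner needs is governed by products of the singular values of $I-J(x_*)M(x_*)$. With small inner tolerances, Algorithm 3.1 makes at most $N_m$ calls using a correction of rank $m$, provided that $\sigma_{m+1}<\theta$. Apart from the borderline case in (1.4), unlimited memory does not improve this worst-case count within the class (4.1). The boundedness hypotheses of [11] are no longer needed, and superlinear convergence is retained, with sparse refreshes, once the memory reaches the rank of the initial error.

These conclusions concern a new update. Examples 2.1 and 2.2 show that they are false for least-change updates in general. The count is local and uses the Euclidean norm, and the lower bounds do not cover methods that spend further Jacobian products on enlarging the span (4.1). The regularization exponents were chosen to simplify the proofs. We have not tested the algorithm numerically, and an implementation would have to scale these terms to the problem.
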